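# WalkSMF: Fast-Forwarding Every Markov Chain by Recursive Sparse Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to sample the endpoints of long random walks without simulating them. Embedding methods such as DeepWalk and NetSMF consume these samples and pay up to $T$ steps for each. Spectral sparsification compresses the $T$-step transition matrix in nearly linear time. However, it does not preserve the rows of that matrix, on which both sampling and the element-wise logarithm depend.

We present WalkSMF, a recursive factorization that preserves every row in total variation. For any weighted directed network with $m$ edges, it has nearly linear size and is built in time $mT^{o(1)}$, up to polylogarithmic factors. Given any start vertex and any $t\le T$, it samples the position at time $t$ in polylogarithmic time. We assume nothing about reversibility, periodicity or mixing, and all costs are polynomial in the inverse error. For the DeepWalk window and personalized PageRank, the construction takes nearly linear time.

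## 1 Introduction

Many network embeddings are functions of random-walk probabilities. DeepWalk [1] trains on pairs of vertices that a walk visits at most $T$ steps apart. Qiu et al. [2] showed that it implicitly factorizes the element-wise logarithm of a rescaling of
$$M=\frac1T\sum_{r=1}^T P^r,$$
where $P$ is the transition matrix. Since $M$ is dense, NetSMF [3] replaces it by a spectral sparsifier built from sampled paths [4].

This leaves two difficulties. First, each sampled path costs up to $T$ steps. Second, spectral closeness does not control individual rows. Later sparsifiers handle very long walks and directed networks [5, 6], but the second difficulty remains. No sparse matrix can remove it, because a row with few non-zeros is far in total variation from a row spread over many vertices.

We therefore ask whether long walks have a nearly linear representation that is quick to build, quick to sample and accurate from every start. We show that they do, for every Markov chain. Let $P$ be an $n\times n$ stochastic matrix with $m$ non-zeros, and put $\ell=\log(nT/\epsilon)$.

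**Theorem 1.** *For $T\ge2$ and $0<\epsilon<1/2$, one can build a data structure of size $m(\ell/\epsilon)^{O(1)}$ in time*
$$m\,(\ell/\epsilon)^{O(1)}\exp\!\big(O(\sqrt{\log T\,\log \ell}\,)\big)$$
*that has the following property with high probability. Given any vertex $u$ and any $t\le T$, it returns in time $(\ell/\epsilon)^{O(1)}$ a vertex whose law is within total variation $\epsilon$ of $P^t(u,\cdot)$. Given the structure, different queries are independent.*

**Theorem 2.** *For sampling from the rows of $M$, or from personalized PageRank with a fixed stopping probability at least $1/T$, the same holds with construction time $m(\ell/\epsilon)^{O(1)}$.*

**Table 1: Sampling long walks, ignoring factors $(\ell/\epsilon)^{O(1)}$.**

| Method | Preprocessing | Per sample | Networks | Accurate rows |
|---|---|---|---|---|
| Simulation [1, 3] | $m$ | $T$ | all | yes |
| Dense squaring | $n^{\omega}$ | $1$ | all | yes |
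| Local access [7] | none | $\sqrt n/\text{gap}$ | regular, undirected | yes |
| Sparsified powers [5] | $m$ | $1$ | directed | no |
| WalkSMF | $mT^{o(1)}$ | $1$ | all | yes |

Our contributions are the following.

**Efficiency.** The cost of a sample is polylogarithmic in both the network size and the walk length.

**Generality.** Theorem 1 gives the position at an exact time in an arbitrary directed network. We know of no earlier almost-linear-time algorithm for even one such sample.

**From spectral error to row error.** We prove that spectral sparsification does preserve sampling, provided that it changes only edges that reveal little about the walk's destination. A walk crosses few of the other edges, so these can be simulated individually.

## 2 Preliminaries

Measures are row vectors, functions are column vectors, and $\mu a$ is the measure $x\mapsto\mu(x)a(x)$. A stochastic matrix $K$ *preserves* a positive probability vector $\mu$ if $\mu K=\mu$.

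**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $K_x$ | row $x$ of $K$ |
| $\mathrm{TV}$ | total variation distance; for matrices, its maximum over rows |
| $G_\theta$ | PageRank matrix $\theta(I-(1-\theta)P)^{-1}$ |
| $[K]$ | the flow $\mu(x)K(x,y)$ |
| $\Vert a\Vert^2$ | $\sum_x\mu(x)a(x)^2$ |
| $K^*a$ | $((\mu a)K)/\mu$ |
| $\mathcal E_B(a,b)$ | $\sum_{x,y}B(x,y)\lvert a(x)-b(y)\rvert^2$ |
| $D_K(a)$ | $\Vert a\Vert^2-\Vert K^*a\Vert^2$ |

If $K$ preserves $\mu$, then $\sqrt{D_K}$ is a seminorm bounded by $\|\cdot\|$, and
$$\mathcal E_{[K]}(a,b)=D_K(a)+\|b-K^*a\|^2,\qquad D_{K^2}(a)=D_K(a)+D_K(K^*a).\tag{1}$$
For distributions we use $\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le \mathrm{KL}(p\,\|\,q)$.

We count real arithmetic operations and allow uniform random reals. By decreasing $\epsilon$, we assume that $\ell$ exceeds a large constant. "With high probability" means probability $1-e^{-c\ell}$ for any fixed $c$. We use two published randomized algorithms.

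- **PageRank solver** ([8, Theorem 2] with the solver of [9]). If $\theta,\eta\ge e^{-O(\ell)}$, then $G_\theta g$ and $g^\top G_\theta$ can be computed with entrywise error $\eta\|g\|_\infty$ in time $m\ell^{O(1)}$.
- **Expander decomposition** ([10], iterated). In nearly linear time, the edges of an unweighted graph can be partitioned into subgraphs of conductance $\ell^{-O(1)}$, with each vertex in $O(\ell)$ of them.

## 3 Fast-Forwarding as Sparse Matrix Factorization (WalkSMF)

### 3.1 Flow Sparsification

The following is the singular value approximation of [5], written for flows.

**Definition 1.** For nonnegative matrices, $\widetilde B\approx_\gamma B$ means that
$$|a^\top(\widetilde B-B)b|\le\gamma\sqrt{\mathcal E_B(a,b')\,\mathcal E_B(a',b)}\qquad\text{for all }a,a',b,b'.$$

This is an operator norm bound, so it extends from real to complex vectors. It forces equal row and column sums, and it implies $|\mathcal E_{\widetilde B}-\mathcal E_B|\le2\gamma\mathcal E_B$. By Cauchy–Schwarz it is preserved under sums. Successive approximations with errors $\gamma_1$ and $\gamma_2$ have total error at most $\gamma_1+\gamma_2(1+2\gamma_1)$.

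**Lemma 1.** *Let $X,Y\ge0$ have $z$ non-zeros, let $B=XY$ have total weight at most 1, and let $\kappa\ge e^{-O(\ell)}$. In time $(z+n)(\ell/\gamma)^{O(1)}$ one can find, with high probability, $\widetilde B\approx_\gamma B$ such that:*

1. *at most $n(\ell/\gamma)^{O(1)}$ entries of $\widetilde B$ are at least $\kappa$;*
2. *the row and column of each non-zero of $\widetilde B$ are at distance $\ell^{O(1)}$ in the bipartite support graph of $B$.*

Lemma 1 follows the method of [11]. The next inequality is the link from spectral error to total variation.

**Theorem 3.** *Let $\widetilde B\approx_\gamma B$ with $\gamma\le1$. Let $a,b\ge0$, and let $f,g$ take values in $[0,1]$. Suppose $|f(x)-g(y)|\le\delta$ whenever $B(x,y)+\widetilde B(x,y)>0$. Put $D=\mathcal E_B(a,b)$ and $\Gamma=\sum_{x,y} B(x,y)a(x)^2(f(x)-g(y))^2$. Then*
$$\Big|\sum_{x,y}(\widetilde B-B)(x,y)\,a(x)^2g(y)\Big|\le12\gamma(D+\Gamma)+8\delta D.$$

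*Proof.* See Appendix.

In our application $a^2$ stands in for the density of the walk, and $g$ is the probability of a final event. Entropy then bounds the sums of $D$ and $\Gamma$ over the whole walk.

### 3.2 The WalkSMF Algorithm

The algorithm needs to know which edges it may change.

**Definition 2.** Let $H=2^d$, and let $F$ be a stochastic matrix commuting with $P$. An *$(H,F,\delta)$-test* labels any triple $(i,x,y)$ with $0\le i\le d$ in time $\ell^{O(1)}$, so that
$$\text{accepted}\Rightarrow\mathrm{TV}(P^{2^i}_xF,\,F_y)\le\delta,\qquad \text{rejected}\Rightarrow\mathrm{TV}(P_x^{H+2^i},\,P_y^H)\ge\delta/20 .$$

**Step 1: Build a ladder from a test.** Fix an integer $L\ge1$ and a number $0<\alpha\le\delta/(100LH)$. Take a positive probability vector $\mu$ with $\mu\ge(1-\alpha)\mu P$, as supplied by Lemma 5. The matrix
$$Q=(1-\alpha)P+\mathbf 1\big(\mu-(1-\alpha)\mu P\big)$$
preserves $\mu$, and $\mathrm{TV}(Q^t,P^t)\le\alpha t$. Put $\gamma=\delta/(100L(d+1)^2)$ and $\kappa=\mu_{\min}/(n^2H)$.

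> **Algorithm 1 (Ladder).** Set $W_0=Q$. Let $S_0$ consist of the entries of $(1-\alpha)P$ accepted at level 0, and set $\beta_0=\mathbf 1-S_0\mathbf 1$. For $i=0,\dots,d-1$:
>
> 1. Let $U_i=\{y:\beta_i(y)\le\delta\}$. Let $A_i$ be $S_i$ with the columns outside $U_i$ set to zero.
> 2. Use Lemma 1 to find $W_{i+1}$ with $[W_{i+1}]\approx_\gamma[A_iS_i]$.
> 3. Let $S_{i+1}$ consist of the entries of $W_{i+1}$ that are accepted at level $i+1$ and have flow at least $\kappa$.
> 4. Set $\beta_{i+1}=\beta_i+A_i\beta_i+(W_{i+1}-S_{i+1})\mathbf 1$.

We call the edges of $S_i$ *regular* and those of $W_i-S_i$ *exceptional*. The ladder implicitly represents the dense matrices
$$K_0=Q,\qquad K_{i+1}=K_i^2-A_iS_i+W_{i+1}.\tag{2}$$
By induction, $K_i\ge S_i$ and $K_i$ preserves $\mu$.

Expanding (2) writes $K_i$ as a sum over *level-$i$ trajectories*. A trajectory tiles $[0,2^i]$ by dyadic intervals and places a $W_j$-edge on each interval of length $2^j$, forming a path. Its probability is the product of its edge weights. There is one *forbidden pair*: the two halves of a dyadic interval cannot be an $A_j$-edge followed by an $S_j$-edge.

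**Step 2: Sample a trajectory.** Put $R_i=K_i-S_i$. Then
$$R_{i+1}=(W_{i+1}-S_{i+1})+(S_i-A_i)S_i+S_iR_i+R_iK_i.\tag{3}$$
The row sums $R_i\mathbf 1=\mathbf 1-S_i\mathbf 1$ are known. To sample a row of $K_i=S_i+R_i$ or of $R_{i+1}$, choose a term in proportion to its row sum and proceed from left to right. For example, in $S_iR_i$ choose $y$ with weight $S_i(x,y)(R_i\mathbf 1)(y)$ and recurse on $R_i$. With tables proportional to the size of the ladder, this costs $\ell^{O(1)}$ per edge produced.

We can also sample backward, given the endpoint of a trajectory started from $\mu$. Rewrite the last two terms of (3) as $R_iS_i+K_iR_i$, and use the column sums $\mu K_i=\mu$ and $\mu R_i=\mu-\mu S_i$.

**Step 3: Build longer tests.** Backward sampling lets us multiply a long power of $P$ by a vector of Cauchy variables. These products estimate distances between rows [12] and give tests for a longer horizon. We then return to Step 1.

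**Example.** Take many long directed cycles, and let the walk occasionally pass through a shallow routing network that can lead to any cycle. Moving along a cycle reveals almost nothing about the destination, so these edges are merged and sparsified. The routing edges are rejected and simulated. The sets $U_i$ stop the merging once a merged step would contain a routing edge with noticeable probability.

### 3.3 Approximation Error Analysis

**Theorem 4.** *Suppose $\log(LH/(\delta\mu_{\min}))=O(\ell)$. Algorithm 1 takes time $m(L\ell/\delta)^{O(1)}$, and with high probability:*

1. *$\mathrm{TV}(K_d^kF,\,P^{kH}F)\le\ell^{O(1)}\delta$ for every $k\le L$;*
2. *from every start, a level-$d$ trajectory has $\ell^{O(1)}\delta^{-3}$ edges in expectation.*

**Theorem 5.** *There is a constant $c$ such that the following holds. Let $L,H_0$ be powers of two with $\log(LH_0/\delta)=O(\ell)$. Given $(H,P^H,\delta)$-tests for all powers of two $H\le H_0$, one can build $(H,P^H,\ell^c\delta)$-tests for all powers of two $H\le LH_0$, with high probability, in time $m(L\ell/\delta)^{O(1)}$.*

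*Proofs.* See Appendix, where Theorems 1 and 2 are also deduced.

**Discussion.** The error in Theorem 4 does not grow with $L$. Hence a round of Theorem 5 multiplies the horizon by $L$ while losing only $\ell^c$ in accuracy. Balancing these two quantities gives the factor $T^{o(1)}$. Only the tests incur this factor, and they are discarded after the construction.

## 4 Consequences

**Transient distributions.** Within the construction time of Theorem 1, we can compute $\nu P^T$ to total variation $\epsilon$ for any given distribution $\nu$, by taking the empirical law of $O(n\ell/\epsilon^2)$ samples. With $O(\ell/\epsilon^2)$ samples per vertex, we likewise obtain every coordinate of $P^Tg$ to error $\epsilon\|g\|_\infty$.

**Connection to NetSMF.** Let $\pi$ be the degree distribution of an undirected network and $b$ the number of negative samples. The NetMF matrix has entries $\log_+(M(u,v)/(b\pi_v))$, where $\log_+=\max(0,\log)$. Let $\widetilde M$ be the matrix sampled in Theorem 2. Since $\log_+$ is 1-Lipschitz, every row $u$ satisfies
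$$\sum_v\pi_v\Big|\log_+\frac{\widetilde M(u,v)}{b\pi_v}-\log_+\frac{M(u,v)}{b\pi_v}\Big|\le\frac{2\epsilon}b.$$
So for any window size, training pairs can be drawn in polylogarithmic time from a law whose NetMF matrix is close to the true one in every row.

## 5 Related Work

### 5.1 Sparsifying Random Walks

Alternating squaring with sparsification goes back to [13, 14], and Cheng et al. [4] sparsified undirected random-walk polynomials. The closest work is that of Ahmadinejad et al. [5], who introduced singular value approximation and sparsified powers of directed walks. Anand [6] improved the sparsifier size. These guarantees are in $L^2$ of the stationary law $\pi$, and converting them to total variation from a vertex $u$ loses a factor $\pi_u^{-1/2}$. Lemma 2 below is their observation that the approximation survives squaring.

### 5.2 Accelerating Random Walks

Biswas, Pyne and Rubinfeld [7] give consistent access to one walk without preprocessing, which is a different model. Shortcutting for spanning trees [15, 16] samples exits from clusters of undirected graphs, using either large tables or one linear solve per exit. Parallel doubling [17] reduces the number of rounds but still generates every step. Rational approximation [18] applies the heat kernel to a vector in nearly linear time, and it relies on a real spectrum. Our use of entropy to bound square-root gradients follows a standard idea in probability; see [19].

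## 6 Conclusion

Every sparse Markov chain has a nearly linear representation from which its long walks can be sampled in polylogarithmic time. The representation sparsifies the transitions that say little about the destination and simulates the rest. The result is asymptotic: its exponents are large, and we have run no experiments.

**Future Work.** We leave open whether the factor $T^{o(1)}$ can be removed from Theorem 1, and whether the dependence on $1/\epsilon$ can be made polylogarithmic.

## APPENDIX

### A.1 Proof of Lemma 1

First consider a nonnegative matrix $C$ with positive row sums $r$ and column sums $c$, and with $N$ rows and columns in all. Suppose that its normalization $\operatorname{diag}(r)^{-1/2}C\operatorname{diag}(c)^{-1/2}$ has second singular value at most $1-\lambda$.

Draw $k=O(N\ell/\eta^2)$ entries, each by choosing a uniform row or column and then one of its entries in proportion to its value. Weight the samples to make their sum unbiased. A sample $(x,y)$ has weight at most $(N/k)\min(r_x,c_y)$. After normalization, both the norm of each summand and the total variance are at most $N/k$. By matrix Bernstein [20] and Chernoff, with high probability the normalized error is at most $\eta$ and the marginals are correct within a factor $1\pm\eta$.

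Divide by $1+\eta$, and restore the marginals greedily with at most $N$ more entries. The error now has zero marginals and normalized norm at most $4\eta$. We have $\mathcal E_C(a,b')\ge\lambda\min_t\sum_x r_x|a(x)-t|^2$, and similarly for columns. So the result is a $4\eta/\lambda$-approximation of $C$.

Apply this with $\lambda=1$ and error $\gamma/3$ to each rank-one term $X(\cdot,v)Y(v,\cdot)$, and add the results. The sum stays within the support of $B$. Keep its entries below $\kappa$, and group the others into $O(\ell)$ classes whose values agree within a factor of two. Decompose each class into expanders. Each piece has diameter $\ell^{O(1)}$ and, by Cheeger's inequality, $\lambda\ge\ell^{-O(1)}$. Apply the procedure with error $\gamma/3$ to each piece. ∎

### A.2 Proof of Theorem 3

For $t>0$ we have $0\le t-1-\log t\le(t-1)^2/t$ and $|\log t-\sin\log t|\le(\log t)^2\le(t-1)^2/t$. Let $\phi(a)=a\,e^{\mathrm i\log a}$, with $\phi(0)=0$. Taking $t=a/b$ gives
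$$\big|a^2-ab-\operatorname{Im}\big(\phi(a)\overline{\phi(b)}\big)\big|\le2(a-b)^2,\tag{4}$$
which also holds when $ab=0$.

Let $\Delta=\widetilde B-B$. Its row sums vanish, so the sum to be bounded is $\sum\Delta(x,y)a(x)^2(g(y)-f(x))$. Replacing $a(x)^2$ according to (4), with $b=b(y)$, changes it by at most $2\delta(\mathcal E_B+\mathcal E_{\widetilde B})(a,b)\le8\delta D$. What remains consists of real or imaginary parts of the four terms
$$\chi(a)^\top\Delta\,\big(\overline{\chi(b)}\,g\big),\qquad(\chi(a)f)^\top\Delta\,\overline{\chi(b)},\qquad\chi\in\{\mathrm{id},\phi\}.$$
Both maps $\chi$ are $\sqrt2$-Lipschitz and satisfy $|\chi(a)|=a$. Hence
$$\mathcal E_B(\chi(a),\chi(b))\le2D,\qquad\mathcal E_B(\chi(a)f,\chi(b)g)\le2\Gamma+4D.$$
By Definition 1, each term is at most $\gamma\sqrt{2D(2\Gamma+4D)}\le3\gamma(D+\Gamma)$. ∎

### A.3 Proof of Theorem 4

Each $S_i$ with $i\ge1$ has $n(\ell/\gamma)^{O(1)}$ non-zeros, which gives the running time. From now on assume that all calls to Lemma 1 succeed.

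**Lemma 2.** *For $K\in\{K_i,K_{i-1}^2\}$, the forms $\mathcal E_{[K]}$ and $\mathcal E_{[Q^{2^i}]}$ agree within a factor of two.*

*Proof.* Suppose $J$ preserves $\mu$ and $[J+\Delta]\approx_\eta[J]$. By (1), this says $|\langle a,\Delta b\rangle_\mu|\le\eta\sqrt{D_J(a)D_{J^*}(b)}$. Cauchy–Schwarz and (1) give
$$|\langle a,(\Delta J+J\Delta)b\rangle_\mu|\le\eta\sqrt{D_{J^2}(a)D_{(J^2)^*}(b)}.$$
Also $|\langle a,\Delta^2b\rangle_\mu|\le\|\Delta^*a\|\,\|\Delta b\|\le\eta^2\sqrt{D_J(a)D_{J^*}(b)}$. So squaring raises the error to at most $\eta+\eta^2$. Since $[K_{i+1}]\approx_\gamma[K_i^2]$, induction gives error at most $2i\gamma\le1/50$ at level $i$. ∎

**Stops and runs.** Fix a start $u$, and concatenate $k$ level-$d$ trajectories on $[0,kH]$. Let $\lambda(s)$ be the largest $i\le d$ with $2^i\mid s$. When $\lambda(s)=i<d$, write $s'=s-2^i$.

If the trajectory has an edge endpoint $y$ at time $s$, call $(y,s)$ a *stop*, unless $\lambda(s)=i<d$ and the arriving edge is an $A_i$-edge. No forbidden pair can straddle a stop. Hence the stops form a Markov chain. A stop at time $s<kH$ is followed by an unconditioned level-$\lambda(s)$ trajectory, which ends in a stop.

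The *run* of a level-$i$ trajectory is its initial segment up to its first stop after time zero, or up to its end. A run has at most $i+1$ edges, and only the last can be exceptional. A level-$(i+1)$ run consists of a level-$i$ run, followed by a second one if the first was an $A_i$-edge. The outcome $A_iS_i$ is then replaced by $W_{i+1}$. It follows that $\beta_i(x)$ is the probability that the level-$i$ run from $x$ ends in an exceptional edge.

Let $\nu_s(y)$ and $w_s(y)$ be the probabilities that $(y,s)$ is a stop when the start is $u$ and $\mu$, respectively. Put $p_s=\nu_s/w_s$, with $0/0=0$, and $Z_i=K_i-A_i$.

For a function $\psi$ on stops, define $\sigma_s=w_s\psi_s$ if $H\mid s$, and $\sigma_s=w_s\psi_s+\sigma_{s'}A_{\lambda(s)}$ otherwise. Then, for $\lambda(s)=i<d$,
$$\mathbb E_\mu\big[\psi(\text{last stop at time}\le s');\ (y,s)\text{ is a stop}\big]=(\sigma_{s'}Z_i)(y).\tag{5}$$
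Indeed, on this event $[s',s]$ carries a level-$i$ trajectory other than a single $A_i$-edge, which contributes $Z_i$. Time $s'$ is either a stop or is reached by an $A_{\lambda(s')}$-edge, and so on back to the last stop. None of these $A$-edges lies in a forbidden pair, because its sibling interval has the stop $s$ in its interior. So the weights multiply. Taking $\psi=1$ shows inductively that $\sigma_s=\mu$ and $w_s=\mu Z_i$.

**Amplitudes.** If $H\mid s$, set $a_s=\sqrt{p_s}$ and $q_s=0$. If $\lambda(s)=i<d$, set
$$\mu a_s=w_s\sqrt{p_s}+(\mu a_{s'})A_i,\qquad q_s=\nu_s+(\mu a_{s'}^2)A_i-\mu a_s^2.$$
Thus $a_s(y)$ is the mean of a mixture that gives weight $w_s(y)/\mu(y)$ to $\sqrt{p_s(y)}$ and weight $[A_i](x,y)/\mu(y)$ to $a_{s'}(x)$. Its variance is $q_s(y)/\mu(y)$. In particular $q_s\ge0$, $q_s$ is supported on $U_i$, and $a_s^2\le1/\mu_{\min}$.

A *block* $(i,s)$ is an interval $[s,s+2^i]\subseteq[0,kH]$ with $i\le d$ and $2^i\mid s$. Within a level-$d$ block ending at time $t$, write $h_s(x)=Q_x^{t-s}$.

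**Lemma 3.** *We have $\sum_s\|q_s\|_1=O(\ell^4)$. For each $i$ and each $K\in\{K_i,K_{i-1}^2\}$, summing over level-$i$ blocks gives $\sum_sD_K(a_s)=O(\ell^3)$ and*
$$\sum_s\sum_{x,y}[K](x,y)\,a_s(x)^2\,\mathrm{TV}\big(h_s(x),h_{s+2^i}(y)\big)^2=O(k\ell^6).\tag{6}$$

*Proof.* Start from $\mu$, and let $Y_s$ be the value of $p$ at the last stop at time at most $s$. By the Markov property, $Y_s$ is the conditional expectation of $Y_0=\mathbf 1\{\text{start}=u\}/\mu(u)$ given that stop and all later ones. So $Y$ is a reverse martingale, and for $r<s$,
$$\mathbb E(\sqrt{Y_r}-\sqrt{Y_s})^2\le\mathbb E\,Y_r\log Y_r-\mathbb E\,Y_s\log Y_s.$$
Over non-overlapping intervals these quantities sum to at most $\log(1/\mu(u))=O(\ell)$. Put $\eta_s=\mathbb E(\sqrt{Y_{s'}}-\sqrt{Y_s})^2$, and let $\mathcal D_i$ be the sum of $D_{K_i}(a_s)$ over level-$i$ blocks. We obtain $\sum_{\lambda(s)=i}\eta_s=O(\ell)$ for each $i<d$ and, by (1), $\mathcal D_d=O(\ell)$.

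Let $\lambda(s)=i<d$ and $z=(\mu a_{s'})Z_i/w_s$. By (5), $z(y)$ is the conditional mean of $\sqrt{Y_{s'}}$ given a stop at $(y,s)$. Hence $\sum_yw_s(\sqrt{p_s}-z)^2\le\eta_s$. Since $\mu(a_s-K_i^*a_{s'})=w_s(\sqrt{p_s}-z)$ and $w_s\le\mu$,
$$\|a_s-K_i^*a_{s'}\|^2\le\eta_s.\tag{7}$$
By (1), $D_{K_i}(a_{s'})+D_{K_i}(K_i^*a_{s'})=D_{K_i^2}(a_{s'})\le(1-2\gamma)^{-1}D_{K_{i+1}}(a_{s'})$. The triangle inequality and (7) now give
$$\sqrt{\mathcal D_i}\le(1+2\gamma)\sqrt{\mathcal D_{i+1}}+O(\sqrt\ell).$$
So $\mathcal D_i=O(\ell^3)$, and the same bound holds with $K_{i-1}^2$ in place of $K_i$.

To bound $q_s$, bound the variance of the mixture by its second moment about $b=K_i^*a_{s'}$. This gives
$$\|q_s\|_1\le\mathcal E_{[A_i]}(a_{s'},b)+2\eta_s+2\sum_yw_s(z-b)^2\le2\eta_s+2D_{K_i}(a_{s'}),$$
because $\sum_yw_s(z-b)^2\le\mathcal E_{[Z_i]}(a_{s'},b)$ by Jensen. Summing over all levels gives $O(\ell^4)$.

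For (6), let $v_{i,s}(x)=\sum_yQ^{2^i}(x,y)\,\mathrm{KL}(h_{s+2^i}(y)\,\|\,h_s(x))$. This is the expected drop in the Shannon entropy of $h$. Hence $0\le v_{i,s}\le\log n$ and $v_{i+1,s}=v_{i,s}+Q^{2^i}v_{i,s+2^i}$. Put $\mathcal V_i=\sum_s(\mu a_s^2)v_{i,s}$, so that $\mathcal V_d\le k\log n$.

Suppose that at each time $s$ with $\lambda(s)=i$ we replaced $a_s$ by $(Q^{2^i})^*a_{s'}$. By Jensen, the modified sum $\mathcal V_i$ would be at most $\mathcal V_{i+1}$. By (1), Lemma 2 and (7), each replacement has squared norm at most $2\eta_s+4D_{K_i}(a_{s'})$. Therefore $\sqrt{\mathcal V_i}\le\sqrt{\mathcal V_{i+1}}+O(\ell^2)$, and $\mathcal V_i=O(k\ell^6)$.

Finally, fix a block. Put $a=a_s$ and $b=K^*a$, and consider the unit vectors $\xi_x=\sqrt{h_s(x)}$ and $\zeta_y=\sqrt{h_{s+2^i}(y)}$. The numbers $a(x)\|\xi_x-\zeta_y\|_2$ and $\|a(x)\xi_x-b(y)\zeta_y\|_2$ differ by at most $|a(x)-b(y)|$. Applying Lemma 2 in each coordinate gives
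$$\sum_{x,y}[K](x,y)\,a(x)^2\|\xi_x-\zeta_y\|_2^2\le8(\mu a^2)v_{i,s}+18D_K(a).$$
Summing over blocks proves (6). ∎

**Lemma 4.** *Suppose that functions indexed by blocks satisfy $c_{0,s}=e_{0,s}$ and $c_{i+1,s}=c_{i,s}+A_ic_{i,s+2^i}+e_{i+1,s}$. Then*
$$\sum_{s<kH}\nu_sc_{\lambda(s),s}=\sum_{(i,s)}(\mu a_s^2)e_{i,s}+\sum_{s<kH}q_sc_{\lambda(s),s}.$$

*Proof.* Substitute the recursion for $e_{i,s}$. Terms with the same starting time telescope, and the remaining coefficient of $c_{\lambda(s),s}$ is $\nu_s-q_s$. ∎

**Proof of part 1.** Fix $g\in[0,1]^n$, and put $f_s=Q^{kH-s}Fg$. Because $F$ commutes with $P$, every regular level-$i$ edge satisfies
$$|f_s(x)-f_{s+2^i}(y)|\le\delta+2\alpha LH\le2\delta.\tag{8}$$
Let $c_{i,s}(x)$ be the expected change of $f$ over a level-$i$ run from $(x,s)$. Adding up the runs gives
$$(K_d^kFg-Q^{kH}Fg)(u)=\sum_s\nu_sc_{\lambda(s),s}.$$
The hypothesis of Lemma 4 holds with $e_{0,s}=0$ and $e_{i+1,s}=(W_{i+1}-A_iS_i)f_{s+2^{i+1}}$.

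On $U_i$, (8) gives $|c_{i,s}|\le2(i+1)\delta+\beta_i=O(\ell\delta)$. So the terms involving $q_s$ total $O(\ell^5\delta)$.

By (8) and Lemma 1, $f$ changes by at most $\ell^{O(1)}\delta$ across each non-zero of $A_iS_i$ or $W_{i+1}$. Apply Theorem 3 with $B=[A_iS_i]\le[K_i^2]$, $a=a_s$ and $b=(K_i^2)^*a_s$. Within a level-$d$ block ending at $t$ we have $f_s(x)=h_s(x)f_t$, so (6) bounds the sum of the terms $\Gamma$. By Lemma 3, the terms involving $e$ total $\ell^{O(1)}(\gamma k+\delta)=\ell^{O(1)}\delta$.

Replacing $Q^{kH}$ by $P^{kH}$ adds at most $\delta$. Since $u$ and $g$ were arbitrary, part 1 follows.

**Proof of part 2.** Take $k=1$. The expected number of exceptional edges is $X=\sum_s\nu_s\beta_{\lambda(s)}$. Apply Lemma 4 with $c_{i,s}=\beta_i$ and $e_{i,s}=(W_i-S_i)\mathbf 1$. The terms involving $q_s$ total $O(\ell^4)$. The exceptional edges are of three kinds.

- The rank-one part of $Q$ contributes at most $\alpha\sum_s\|a_s\|^2$. By (7), $\|a_s\|=O(\ell^{3/2})$, so this is $O(\ell^3)$.
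- Edges of flow below $\kappa$ contribute at most $n^2\kappa/\mu_{\min}=1/H$ in each of at most $2H$ blocks.
- A rejected edge has $\mathrm{TV}(h_s(x),h_{s+2^i}(y))\ge\delta/20-2\alpha H\ge\delta/40$, since shortening both walks equally cannot decrease their distance. By (6), these edges contribute $O(\ell^7\delta^{-2})$.

Thus $X=O(\ell^7\delta^{-2})$. Call a stop $(y,s)$ *frozen* if $\lambda(s)<d$ and $y\notin U_{\lambda(s)}$. There $\beta_{\lambda(s)}(y)>\delta$, so the expected number of frozen stops is at most $X/\delta$.

The tiling of a trajectory is a binary tree of depth at most $d$. Two sibling leaves never form a forbidden pair, so they include an exceptional edge or meet at a frozen stop. Every internal node lies above such a pair. Hence the expected number of edges is at most $1+d(X+X/\delta)$. ∎

### A.4 Proof of Theorem 5

Backward sampling is accurate only where $\mu$ is not too small. We first choose $\mu$ so that every walk spends most of its time at such vertices.

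**Lemma 5.** *Let $\alpha,\eta\in[e^{-O(\ell)},1]$, and let $\tau\le1/(2\alpha)$ be a positive integer. In time $m\ell^{O(1)}$ one can find, with high probability, a probability vector $\mu\ge e^{-O(\ell)}$ and a set $\Lambda$ such that $\mu\ge(1-\alpha)\mu P$,*
$$\mu(y)=\Omega\Big(\frac{\eta\alpha\tau}{n\ell}\Big)\ \text{ for }y\notin\Lambda,\qquad\frac1\tau\sum_{r<\tau}P^r(x,\Lambda)\le\eta\ \text{ for all }x.$$

*Proof.* Put $\theta=\eta\alpha\tau/2$, and let $X_1$ be the vertex set. Given $X_j\ne\emptyset$, let $\mu_j$ be the average of the rows of $G_\alpha$ indexed by $X_j$. Set
$$\Lambda_j=\{y:\mu_j(y)<\theta/(4n)\},\qquad X_{j+1}=\{x\in X_j:G_\alpha(x,\Lambda_j)>\theta\}.$$
Since $\mu_j(\Lambda_j)\le\theta/4$, we have $|X_{j+1}|\le|X_j|/4$. So there are $O(\ell)$ rounds, each using two solves.

Let $\mu$ be the average of the $\mu_j$, and let $\Lambda=\bigcap_j\Lambda_j$. Every $x$ satisfies $\theta\ge G_\alpha(x,\Lambda)\ge(\alpha/2)\sum_{r<\tau}P^r(x,\Lambda)$. Also $\mu-(1-\alpha)\mu P=\Omega(\alpha/(n\ell))$ entrywise. After halving $\theta$, sufficiently small solver errors $e^{-O(\ell)}$ affect none of the conclusions. ∎

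**Composing ladders.** Suppose a time $t\ge2$ remains. Let $H$ be the largest power of two at most $\min(t/2,H_0)$, and apply $K_d$ for $\lfloor t/H\rfloor-1$ blocks. The remaining time lies in $[H,2H)$. Repeat, and finish with one step of $Q$.

There are $O(\ell)$ stages, and each is followed by at least $H$ further steps. Replacing the true powers one at a time from the left, Theorem 4 gives a matrix $N$ with
$$\mathrm{TV}(N,P^t)\le\ell^{O(1)}\delta.\tag{9}$$
If all stages use the same $\mu$, then $N$ preserves $\mu$.

**Multiplying by a Cauchy vector.** Let $g$ have independent standard Cauchy coordinates, and let $2\le t\le2LH_0$. Choose $J$ with $2^J\le t<2^{J+1}$. For $0\le j<J$, draw $t_j$ uniformly from $\{0,\dots,2^j-1\}$, and put $t_J=t-\sum_{j<J}t_j$.

For $1\le j\le J$, obtain $\mu_j$ and $\Lambda_j$ from Lemma 5 with $\alpha=\delta/(100\cdot2^{j+1})$, $\tau=2^{j-1}$ and $\eta=\delta$. Using $\mu_j$, build a matrix $N_j$ satisfying (9) for time $t_j$, with $N_j=I$ if $t_j=0$. Each stage has at most $2L$ blocks.

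Form $\widehat N_j\le N_j$ by deleting the rows in $\Lambda_j$ and all trajectories with more than $(L\ell/\delta)^{O(1)}$ edges. By Theorem 4 and Markov's inequality, the second deletion removes mass at most $\delta$ from each row. Put $\Pi=\widehat N_1\cdots\widehat N_J$. Then
$$\mathbb E\|\Pi_x-P_x^t\|_1\le\sum_j\Big(\mathbb E\,P^{t_0+\dots+t_{j-1}}(x,\Lambda_j)+\ell^{O(1)}\delta\Big)\le\ell^{O(1)}\delta,\tag{10}$$
where the last step averages over $t_{j-1}$ and uses Lemma 5.

We estimate $\Pi g$ from right to left, starting with $z_{J+1}=g$. To obtain $z_j$, draw $r$ endpoints $y$ with probability proportional to $\mu_j(y)|z_{j+1}(y)|$. Sample each trajectory backward, abandoning it if it becomes too long. If it starts at $x\notin\Lambda_j$, add
$$\operatorname{sign}(z_{j+1}(y))\,\frac{\rho}{r\mu_j(x)}\quad\text{to }z_j(x),\qquad\text{where }\rho=\sum_y\mu_j(y)|z_{j+1}(y)|.$$
Given $z_{j+1}$, we have $\mathbb Ez_j=\widehat N_jz_{j+1}$ and $\mathbb E|z_j|\le\widehat N_j|z_{j+1}|$. The variance at $x$ is at most $\rho\,(\widehat N_j|z_{j+1}|)(x)/(r\mu_j(x))$. So a suitable $r=O(n\ell\delta^{-4})$ gives
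$$\mathbb E\big|z_j-\widehat N_jz_{j+1}\big|(x)\le\delta\big(\rho+(\widehat N_j|z_{j+1}|)(x)\big).\tag{11}$$

The event $\Omega=\{\|g\|_\infty\le1000n\}$ has probability at least $0.999$, and $\mathbb E[|g(y)|;\Omega]=O(\ell)$. All the matrices are substochastic and independent of $g$. Hence $\mathbb E[|z_j(y)|;\Omega]=O(\ell)$ for all $j$ and $y$. Combining (10) and (11),
$$\mathbb E\big[|z_1(x)-(P^tg)(x)|;\Omega\big]\le\ell^{O(1)}\delta.$$
Put $\bar\delta=\ell^c\delta$ for a large constant $c$. For each $x$, the error is then at most $\bar\delta/100$ with probability at least $0.99$.

**The test.** Using the same $g$, estimate $P^Hg$ and every $P^{H+2^i}g$; time 1 is computed directly. Repeat this $O(\ell)$ times independently.

Let $\Delta=\mathrm{TV}(P_x^{H+2^i},P_y^H)$. The difference $(P^{H+2^i}g)(x)-(P^Hg)(y)$ is Cauchy with scale $2\Delta$. Its absolute value is below $\Delta$ with probability less than $0.3$, and above $4\Delta$ with probability less than $0.3$. So with high probability, for all triples at once, the median absolute estimated difference lies in
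$$[\Delta-\bar\delta/50,\ 4\Delta+\bar\delta/50].$$
Accept when this median is at most $\bar\delta/2$. Acceptance implies $\Delta\le0.52\,\bar\delta$, and rejection implies $\Delta\ge0.12\,\bar\delta$. The total time is $m(L\ell/\delta)^{O(1)}$. ∎

### A.5 Proof of Theorem 1

Put $\log_2L=\lceil\sqrt{\log T\log\ell}\,\rceil$ and $r=\lceil\log T/\log L\rceil$. Let $\delta=\epsilon/\ell^{c'}$ for a large constant $c'$.

Build a test for $H=1$ with parameter $\delta\ell^{-cr}$, computing the Cauchy products directly. Then apply Theorem 5 $r$ times. This is permitted because $r\log\ell=O(\sqrt{\log T\log\ell}+\log\ell)$. It yields $(H,P^H,\delta)$-tests for all powers of two $H\le T$ in time $m(L\ell^{cr+1}/\delta)^{O(1)}$, which is the stated bound.

For each $H$, store one ladder built for two blocks, and discard the tests. Answer a query by the composition in (9), in which each stage now has at most two blocks. The error is at most $\epsilon/2$, and the expected time is $(\ell/\epsilon)^{O(1)}$. If a query exceeds $2/\epsilon$ times this bound, return an arbitrary vertex. This adds error at most $\epsilon/2$. ∎

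### A.6 Proof of Theorem 2

Keep $\delta=\epsilon/\ell^{c'}$. For $F=G_\theta$ and $H\le\delta/(100\theta)$, a test can be built directly. Compute $G_\theta g$ for $O(\ell)$ Cauchy vectors with the PageRank solver, and apply the median rule above to $\Delta=\mathrm{TV}(F_x,F_y)$.

Since $G_\theta\ge(1-\theta)^tP^tG_\theta$, we have $\mathrm{TV}(P^tF,F)\le\theta t$. So acceptance gives $\mathrm{TV}(P_x^{2^i}F,F_y)\le0.53\,\delta$. Rejection gives
$$\mathrm{TV}(P_x^{H+2^i},P_y^H)\ge\mathrm{TV}(P_x^{H+2^i}F,P_y^HF)\ge0.09\,\delta.$$

Let $\theta_j=2^j\cdot4/(\epsilon T)$. If $\theta_0>\delta/100$, direct simulation is fast enough. Otherwise, let $J$ be the last index with $\theta_J\le\delta/100$. Shifting a uniform length in $\{1,\dots,T\}$ by $t$ changes its law by at most $t/T$, so $\mathrm{TV}(M,MG_{\theta_0})\le\epsilon/4$. The identity $G_\theta=\frac12(I+PG_\theta)G_{2\theta}$ gives
$$MG_{\theta_0}=M\prod_{j<J}\tfrac12(I+PG_{\theta_j})\;G_{\theta_J}.$$

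Simulate the last factor directly, in $O(1/\delta)$ expected steps. Every other factor is a mixture of powers $P^t$, and the product to its right is some $G_{\theta_j}$. Draw $t$, and use ladders with $F=G_{\theta_j}$. Except with probability $e^{-\Omega(\ell)}$, $t$ splits into at most $L=O(\ell/(\epsilon\delta))$ blocks of the largest admissible length and at most one block of each smaller dyadic length.

There are $O(\ell^2)$ applications of Theorem 4, with total error $\ell^{O(1)}\delta$. The ladders take time $m(\ell/\epsilon)^{O(1)}$ to build, and queries are cut off as before. For personalized PageRank, take $\theta_0$ to be its stopping probability and omit the factor $M$. ∎
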